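# A SHORT PROOF OF BARNES'S CONVERGENCE THEOREM FOR THE AFFINE SCALING ALGORITHM

Claude

*Autonomous unpublished manuscript*

Barnes proved that the affine scaling algorithm converges to an optimal extreme point of any linear program that has a finite minimum and is primal and dual nondegenerate. We prove this theorem in three short paragraphs. Each step has the same signs as the current vector of reduced costs, and there are only finitely many sign patterns. Pricing all steps of one pattern with a single fixed vector shows that the iterates travel a finite distance. The rest is a passage to the limit. The proof uses no subsequences, error bounds, determinant formulas or perturbation estimates.

*Key words:* Linear programming, affine scaling, reduced costs, sign patterns.

## 1. The algorithm and its convergence

Let $A$ be an $m\times n$ matrix of rank $m<n$, with columns $a_1,\dots,a_n$, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. The problem to be solved is

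$$\begin{aligned}&\text{minimize}&&c^{\mathrm T}x\\&\text{subject to}&&Ax=b,\quad x\ge 0.\end{aligned}\tag{1.1}$$

The nondegeneracy assumptions of Barnes [2] are as follows.

**(P)** Every feasible $x$ has at least $m$ positive components.

**(D)** For every $\lambda\in\mathbb R^m$, the vector $c-A^{\mathrm T}\lambda$ has at most $m$ zero components.

We use (P) in a familiar form: *if $x$ is feasible, the columns $a_i$ with $x_i>0$ span $\mathbb R^m$.* Indeed, take a smallest subset of these columns of which $b$ is a positive combination. It is linearly independent, since otherwise adding a suitable multiple of a linear relation would eliminate a column. By (P) it has $m$ members.

**Algorithm.** Fix $0<R<1$ and a feasible $x^0>0$. For $k=0,1,\dots$, put

$$D_k=\operatorname{diag}(x^k),\qquad \lambda_k=(AD_k^2A^{\mathrm T})^{-1}AD_k^2c,\qquad s^k=c-A^{\mathrm T}\lambda_k,\tag{1.2}$$

and, with $\|\cdot\|$ the Euclidean norm,

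$$d^k=R\,\frac{D_k^2s^k}{\|D_ks^k\|},\qquad x^{k+1}=x^k-d^k.\tag{1.3}$$

Here $s^k\ne0$ by (D). The formulas give $Ad^k=0$ and $|d_i^k|\le Rx_i^k$, so every iterate is well defined, feasible and positive. Because $Ad^k=0$, a step can be priced with the reduced costs of *any* iteration:

$$c^{\mathrm T}x^k-c^{\mathrm T}x^{k+1}=(s^j)^{\mathrm T}d^k\qquad\text{for all } j \text{ and } k.\tag{1.4}$$

The choice $j=k$ gives the usual formula

$$c^{\mathrm T}x^k-c^{\mathrm T}x^{k+1}=R\,\|D_ks^k\|.\tag{1.5}$$

A different choice of $j$ leads to the main theorem of [2].

**Theorem 1.1** (Barnes). *Assume* (P) *and* (D), *and let $c^{\mathrm T}x$ be bounded below on the feasible set of* (1.1). *Then $\{x^k\}$ converges to an optimal solution, and this solution is an extreme point of the feasible set.*

**Proof.** A vector in $\mathbb R^n$ has one of $3^n$ sign patterns, each component being positive, negative or zero. Choose $K$ so that every pattern occurring in the sequence $\{s^k\}$ already occurs among $s^0,\dots,s^K$. Let $\mu>0$ be the least absolute value of a nonzero component of these finitely many vectors. By (1.3), $d^k$ has the pattern of $s^k$, and hence that of some $s^j$ with $j\le K$. For this $j$, (1.4) gives

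$$c^{\mathrm T}x^k-c^{\mathrm T}x^{k+1}=\sum_{i=1}^n|s_i^j|\,|d_i^k|\ \ge\ \mu\sum_{i=1}^n|d_i^k|\ \ge\ \mu\,\|x^{k+1}-x^k\|.\tag{1.6}$$

The left side telescopes and the objective is bounded below, so $\sum_k\|x^{k+1}-x^k\|<\infty$. Thus $x^k$ converges to a feasible point $x^*$.

Let $D_*=\operatorname{diag}(x^*)$. The columns $a_i$ with $x_i^*>0$ span $\mathbb R^m$, so $AD_*^2A^{\mathrm T}$ is nonsingular. By (1.2), $\lambda_k$ therefore has a limit $\lambda^*$, and $s^k\to s^*=c-A^{\mathrm T}\lambda^*$. Letting $k\to\infty$ in (1.5), we obtain

$$x_i^*s_i^*=0,\qquad i=1,\dots,n.\tag{1.7}$$

If some $s_i^*$ were negative, then by (1.3) the positive numbers $x_i^k$ would increase from some point on. This would give $x_i^*>0$, contrary to (1.7). Hence $s^*\ge0$.

Every feasible $x$ now satisfies

$$c^{\mathrm T}x-c^{\mathrm T}x^*=(s^*)^{\mathrm T}(x-x^*)=(s^*)^{\mathrm T}x\ge0,$$

so $x^*$ is optimal. By (1.7) and (D), at most $m$ components of $x^*$ are positive. The corresponding columns span $\mathbb R^m$, so they form a basis. Thus $x^*$ is a basic feasible solution, that is, an extreme point. ∎

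The further conclusions that Barnes draws during his proof also follow. The $m$ basic components of $s^*$ vanish, so the limit $\lambda^*$ is the simplex multiplier of the optimal basis. The other components of $s^*$ are positive by (D), so by (1.3) each nonbasic variable eventually decreases monotonically to zero.

## 2. The rate of convergence

Inequality (1.6) transfers Barnes's rate for the objective values to the iterates.

**Theorem 2.1.** *Under the hypotheses of Theorem* 1.1, *let $g_k=c^{\mathrm T}x^k-c^{\mathrm T}x^*$. There are numbers $\varepsilon_k\ge0$, tending to zero, such that*

$$\|x^k-x^*\|\le\frac{g_k}{\mu},\qquad g_{k+1}\le\Bigl(1-\frac{R}{\sqrt{n-m+\varepsilon_k}}\Bigr)g_k.\tag{2.1}$$

**Proof.** Summing (1.6) from $k$ onward gives the first inequality. For the second we follow [2, Section 2]. Let $\varepsilon_k$ be the sum of $(1-x_i^*/x_i^k)^2$ over the $m$ basic indices. Then $\varepsilon_k\to0$, and the Cauchy–Schwarz inequality gives

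$$g_k=(D_ks^k)^{\mathrm T}D_k^{-1}(x^k-x^*)\le\|D_ks^k\|\sqrt{n-m+\varepsilon_k}.$$

Now substitute $\|D_ks^k\|=(g_k-g_{k+1})/R$ from (1.5). ∎

## 3. Other step sizes

The size of $R$ plays no part in (1.6). Moreover, (D) entered Theorem 1.1 only to ensure that $s^k\neq 0$ and that the limit is an extreme point. The same argument therefore proves more.

**Theorem 3.1.** *Assume* (P), *let $c$ lie outside the row space of $A$, and let $c^{\mathrm T}x$ be bounded below on the feasible set. In* (1.3), *replace $R$ by any numbers $R_k>0$ that keep the iterates positive. Then $\{x^k\}$ converges, and its limit is optimal if and only if $\sum_kR_k=\infty$. If this sum is infinite and* (D) *also holds, the limit is an extreme point.*

**Proof.** The hypothesis on $c$ gives $s^k\ne0$. Exactly as before, $x^k\to x^*$ and $s^k\to s^*$. By (1.5), $\sum_kR_k\|D_ks^k\|<\infty$. If $\sum_kR_k=\infty$, the limit of $\|D_ks^k\|$ must be zero. This is (1.7), and the rest of the proof of Theorem 1.1 applies.

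If $\sum_kR_k<\infty$, the inequalities $x_i^{k+1}\ge(1-R_k)x_i^k$ imply $x^*>0$. A step of the algorithm from $x^*$ then lowers the objective, so $x^*$ is not optimal. ∎

For computation, Barnes [2, Section 3] proposes the rule

$$R_k=\min_{i:\,s_i^k>0}\frac{\|D_ks^k\|}{x_i^ks_i^k}-\alpha\tag{3.1}$$

with a small $\alpha>0$. His convergence theorem does not cover it, but Theorem 3.1 applies for every $0<\alpha<1$. Some $s_i^k$ is positive, since otherwise the objective would be unbounded below on the feasible ray $x^k-tD_k^2s^k$, $t\ge0$. The minimum in (3.1) is the step size at which a variable first vanishes, and it is at least 1. So the iterates stay positive and $R_k\ge1-\alpha$.

## 4. Acknowledgments and earlier work

The algorithm is due to Dikin [3]. It was rediscovered by Barnes [2] and by Vanderbei, Meketon and Freedman [13]. Dikin [4] had already proved convergence under primal nondegeneracy alone, and Vanderbei and Lagarias [12] give an account of his proof. Gonzaga [5] treated long steps under that assumption. Tsuchiya and Muramatsu [11] removed both nondegeneracy assumptions for steps going a fixed fraction, at most $2/3$, of the way to the boundary. Monteiro, Tsuchiya and Wang [7] and Saigal [8] simplified the analysis of the degenerate case. The present note does not prove optimality for primal degenerate problems.

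The main work in Theorem 1.1 is to show that the iterates converge, and the earlier proofs known to me do this in one of two ways. The first, taken in [2, 4, 12, 13], locates the points near which the iterates can accumulate and then excludes movement between them. In [2] this involves uniform nondegeneracy constants, a perturbation of $c$, a lower bound on the distance between vertices, and the restriction $R<1$.

The second way is that of Tseng and Luo [10], which is the closest earlier work. They showed, without nondegeneracy, that the length of a step is at most a constant times the decrease in the objective, and they deduced linear convergence of the iterates. Thus an inequality of the form (1.6), and its use here, are theirs. It is proved again in [7, 8] and quoted in [1, Theorem 3.2], and the associated worst-case angle is studied in [6]. In the treatments I know it is a separate theorem, proved through Hoffman's error bound for linear inequalities or through determinant formulas for weighted least squares. This description of the proofs other than Barnes's rests on recollection and on secondary accounts.

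What this note contributes is the derivation of (1.6) directly from (1.4), which replaces that separate theorem by a minimum over a finite list. I have not seen this derivation elsewhere. It also gives a constant depending only on $A$ and $c$: list one vector for each sign pattern occurring in $\{c-A^{\mathrm T}\lambda:\lambda\in\mathbb R^m\}$. A related idea appears in Stewart [9], who bounds scaled projections by combining compactness with the fact that positive diagonal scaling preserves signs. The last two paragraphs of the proof of Theorem 1.1 are standard. In particular, the argument for $s^*\ge0$ is the one in [2, (1.18)–(1.19)].

## References

[1] A. Barbara, "An affine scaling method using a class of differential barrier functions," arXiv:1705.07667, 2017.

[2] E.R. Barnes, "A variation on Karmarkar's algorithm for solving linear programming problems," *Mathematical Programming* 36 (1986) 174–182.

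[3] I.I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Mathematics Doklady* 8 (1967) 674–675.

[4] I.I. Dikin, "On the speed of an iterative process" (in Russian), *Upravlyaemye Sistemy* 12 (1974) 54–60.

[5] C.C. Gonzaga, "Convergence of the large step primal affine-scaling algorithm for primal non-degenerate linear programs," Technical report, COPPE, Federal University of Rio de Janeiro, 1990.

[6] H.J. Lara, C.C. Gonzaga and L. Tunçel, "On the limiting properties of the affine-scaling directions," Research Report 2003-24, Department of Combinatorics and Optimization, University of Waterloo, 2003.

[7] R.D.C. Monteiro, T. Tsuchiya and Y. Wang, "A simplified global convergence proof of the affine scaling algorithm," *Annals of Operations Research* 47 (1993) 443–482.

[8] R. Saigal, "A simple proof of a primal affine scaling method," *Annals of Operations Research* 62 (1996) 303–324.

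[9] G.W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra and its Applications* 112 (1989) 189–193.

[10] P. Tseng and Z.-Q. Luo, "On the convergence of the affine-scaling algorithm," *Mathematical Programming* 56 (1992) 301–319.

[11] T. Tsuchiya and M. Muramatsu, "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems," *SIAM Journal on Optimization* 5 (1995) 525–551.

[12] R.J. Vanderbei and J.C. Lagarias, "I.I. Dikin's convergence result for the affine-scaling algorithm," *Contemporary Mathematics* 114 (1990) 109–119.

[13] R.J. Vanderbei, M.S. Meketon and B.A. Freedman, "A modification of Karmarkar's linear programming algorithm," *Algorithmica* 1 (1986) 395–407.
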